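# Blind Deconvolution Demixing of Modulated Inputs over Analog Channels: The Optimal Modulation Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study blind deconvolution demixing of modulated inputs when the channels are not tied to the grid of the modulator. Each of $N$ signals $s_n(t)$, bandlimited to $B$ Hz on a unit frame, is multiplied by a known $\pm1$ waveform $r_n(t)$ of rate $Q$. It is then convolved with an arbitrary unknown impulse response $h_n(t)$ supported in $[0,\tau]$. We ask when the sum of the outputs determines all signals and channels. With $M=\lfloor\tau Q\rfloor+1$, we show that $Q\ge N(M+\max\{M,2B\})$ is necessary, and that for prime $Q$ one more chip per user suffices. The least rate is therefore asymptotic to $2NB/(1-N\tau)$ when $N\tau<1/2$, and no rate works when $N\tau\ge1/2$. At rate $Q\ge2N(B+M)$ we give waveforms with the fewest possible sign changes and a linear decoder. We also show that random signs reach the limit $N\tau=1/2$. No coherence or power-balance assumption is used.

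## I. Introduction

We consider $N$ users who modulate bandlimited signals $s_n(t)$, $t\in[0,1)$, with binary waveforms $r_n(t)$ and transmit them through unknown channels $h_n(t)$. A base station observes

$$y(t)=\sum_{n=1}^N\big(r_n(t)\odot s_n(t)\big)\circledast h_n(t) \tag{1}$$

and must recover every pair $(s_n,h_n)$. Hameed and Ahmed [1] proposed this model for uplink code-domain non-orthogonal multiple access. They state an approximate recovery guarantee for random waveforms of rate $Q\gtrsim N^2(B+M)$, up to coherence, power-ratio and logarithmic factors. Their channels have $M$ taps, all on the modulator's grid $T_Q=\{0,1/Q,\dots,1-1/Q\}$.

Physical delays do not lie on that grid. Moreover, a fixed delay spread $\tau$ covers about $\tau Q$ chips, so raising $Q$ also raises $M$, and the condition above forces $\tau\lesssim1/N^2$. This suggests our question: *if only the delay spread of the channels is known, how fast must the users modulate, and is a high enough rate always sufficient?*

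Convex recovery with a random subspace was introduced in [2], extended to demixing in [3], and brought to a near-optimal number of samples in [4]. Ahmed [5] replaced the random subspace by random modulation. Identifiability for generic subspaces was studied in [6], and Kech and Krahmer [7] found the exact single-user threshold of $2(K+M)-4$ samples, where $K$ is the signal dimension. All these channels are finite-dimensional. The closest continuous-time results concern operator identification [8], [9], with area thresholds $1$ and $1/2$. Viewed as an operator acting on $r_n$, each user in (1) has spreading area about $2B\tau$, so those criteria require $NB\tau\lesssim1$. We use the product structure of (1) to remove $B$ from this condition. To our knowledge, the optimal modulation rate for analog channels has not been considered before.

## II. Problem Setup

Time runs over the circle $\mathbb R/\mathbb Z$. Fix an integer $B\ge1$ and $0<\tau<1$, and let $K=2B+1$. The signals are $s_n=s_{x_n}$, where

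$$s_x(t)=\sum_{|k|\le B}x_ke^{2\pi ikt},\qquad x\in\mathbb C^K .$$

A *channel* is any complex distribution supported in $[0,\tau]$. This includes multipath with arbitrary delays and diffuse responses. A *waveform* is a $\pm1$-valued function with finitely many sign changes, called switches. It has *rate* $Q$ if all its switches lie in $T_Q$. In that case we put

$$M=\lfloor\tau Q\rfloor+1,\qquad\text{so that}\qquad (M-1)/Q\le\tau<M/Q .$$

The receiver sees all of $y$. Finitely many linear measurements could not suffice, because the space of channels is infinite-dimensional.

### A. Identifying Waveforms

We call $r_1,\dots,r_N$ *identifying* if, for all channels and signals, $y$ determines every tensor $h_n\otimes x_n$. Each active user is then recovered up to the usual scalar.

Equivalently, no nonzero tuple of tensors of rank at most two produces the output zero. Every such tensor is a difference of two nonzero rank-one tensors, so it does not matter whether silent users are allowed.

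### B. The Symbol of a Waveform

Let $D=\frac1{2\pi i}\frac d{dt}$, and define

$$P(\xi)=\prod_{|k|\le B}(\xi-k),\qquad p_x(\xi;t)=\sum_{|k|\le B}x_ke^{2\pi ikt}\frac{P(\xi)}{\xi-k}.$$

Suppose $r$ jumps by $d_j$ at $t_j$. Since $(D-k)(re^{2\pi ikt})=(Dr)e^{2\pi ikt}$, we have

$$2\pi i\,P(D)(rs_x)=\sum_jd_j\,p_x(D;t_j)\,\delta_{t_j}. \tag{2}$$

This is the annihilation device of finite-rate-of-innovation sampling [10].

At rate $Q$, take $t_j=j/Q$, $\omega=e^{2\pi i/Q}$ and $d(z)=\sum_jd_jz^j$. A polynomial in $(z,\xi)$ acts on distributions, with $z$ as the delay by $1/Q$ and $\xi$ as $D$. Then

$$2\pi i\,P(D)\big[(rs_x)\circledast h\big]=F_xh, \tag{3}$$

where the *symbol* is

$$F_x(z,\xi)=\sum_jd_jz^jp_x(\xi;j/Q)=\sum_kx_k\frac{P(\xi)}{\xi-k}\,d(\omega^kz).$$

## III. Switching Patterns and Cross-Relation Algorithm

In both designs below, every user transmits throughout the frame but switches only within its own slot. The slots are consecutive, and positions are counted in chips from the start of the slot.

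* **Burst waveforms.** Let $W$ be the least odd integer with $W\ge\max\{M,2B\}$. Slots have $M+W$ chips, and the user switches at $0,1,\dots,W$.
* **Split waveforms.** Slots have $2(M+B)$ chips, and the user switches at $0$ and at $M,M+1,\dots,M+2B$.

For a split waveform write $F_x=F_x^0+F_x^1$, where $F_x^0$ comes from the isolated switch. In slot time, $F_x^0h$ is supported in $[0,\tau]$ and $F_x^1h$ in $[M/Q,(M+2B)/Q+\tau]$. Over all users these $2N$ closed arcs are disjoint, so fixed smooth cutoffs separate them. We can then apply the cross-relation of Xu, Liu, Tong and Kailath [11].

> **Algorithm 1: Decoding split waveforms**
>
> **Input:** $y$. For $n=1,\dots,N$:
> 1. Cut out the two pieces $Y_n^0,Y_n^1$ of $2\pi iP(D)y$ belonging to user $n$. If $Y_n^0=0$, declare the user silent.
> 2. Otherwise, find a unit null vector $\hat x_n$ of the linear map $\mathcal L_nu=F_u^1Y_n^0-F_u^0Y_n^1$, $u\in\mathbb C^K$.
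> 3. Find the compactly supported solution $\hat h_n$ of the constant-coefficient differential equation $F^0_{\hat x_n}\hat h_n=Y_n^0$.
>
> **Output:** $\{\hat h_n,\hat x_n\}_{n=1}^N$.

## IV. Main Results

**Theorem 1.** *Suppose $r_1,\dots,r_N$ are identifying. Then:*

*(a) $N\tau\le1/2$.*

*(b) Every $r_n$ switches at least $2B+2$ times.*

*(c) If the waveforms have rate $Q$, then*

$$Q\ge N\big(M+\max\{M,2B\}\big). \tag{4}$$

*These conclusions hold even if only smooth channels must be identified, provided $\tau Q\notin\mathbb Z$ in (c).*

**Theorem 2.** *If $Q$ is prime and $Q\ge N(M+W)$, the burst waveforms are identifying. In particular, this holds for every prime*

$$Q\ge N\big(M+\max\{M,2B\}+1\big).$$

*Consequently, for fixed $N,\tau$ with $N\tau<1/2$, the least rate of an identifying family satisfies*

$$Q^*=(1+o(1))\,\frac{2NB}{1-N\tau}\qquad(B\to\infty). \tag{5}$$

*For $N\tau\ge1/2$, no family of any rate is identifying.*

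**Theorem 3.** *For every integer $Q\ge2N(B+M)$, the split waveforms are identifying, and Algorithm 1 returns every $h_n\otimes x_n$ exactly.*

*Suppose also that the channels are finite measures and $y+e$ is observed, with $e\in L^2$. Take $\hat x_n$ to be a least right singular vector of the resulting map into the Sobolev space $H^{-2K}(\mathbb R)$. Then every active user satisfies*

$$\sin\angle(\hat x_n,x_n)\le C\|e\|_2/\sigma_n .$$

*Here $\sigma_n>0$ is the second smallest singular value of the noiseless $\mathcal L_n$, and $C$ depends only on the waveforms, $B$ and the cutoffs.*

**Theorem 4.** *Let all $NQ$ chips be independent Rademacher variables.*

*(a) For every $\varepsilon>0$ there is $N_0$ such that the waveforms are identifying with probability at least $1-2e^{-Q/9}$ whenever*

$$Q\ge\big((1+\varepsilon)N+N_0\big)(2M+K).$$

*(b) For any fixed $N,B,\tau$ with $N\tau<1/2$, they are identifying with probability tending to one as $Q\to\infty$.*

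Theorems 1 and 2 agree to within one chip per user at prime rates. The leading term in (5) stays below $4NB$ up to $N\tau=1/2$, where identification becomes impossible. The split waveforms attain the bound in Theorem 1(b). Theorem 4 concerns the waveforms of [1], and one draw serves all signals and channels.

Theorems 2 and 4 are uniqueness statements. The noise bound in Theorem 3 depends on the instance, and $C/\sigma_n$ can be very large. The proofs are in Appendices C–F.

## V. Numerical Examples

The following values come directly from the formulas and involve no simulation.

Take $N=4$, $B=50$ and $\tau=1/10$. The condition $Q\ge N^2(B+M)$ has no solution. Inequality (4) requires $Q\ge668$, and the burst waveforms work at the prime $Q=677$. Algorithm 1 works at $Q=2008$, with 102 switches per user.

Primality cannot simply be dropped from Theorem 2. Take $N=1$, $B=2$ and $\tau=1/5$. At both $Q=7$ and $Q=8$ we have $M=2$ and $W=5$. The burst is identifying at $Q=7$. At $Q=8$ we have $(1+iz)d(iz)=(1-iz)d(-iz)$, so the two pairs

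$$s_\pm=e^{\pm4\pi it},\qquad h_\pm=(D\mp2)(\delta_0\pm i\delta_{1/8})$$

give the same output.

## VI. Conclusion and Future Work

For analog channels, a sufficiently fast modulator can accommodate any bandwidth, but cannot accommodate a total delay spread of half a frame. Below that limit we found the optimal rate, which is attained by a burst of alternating chips. It remains open whether random signs attain (5), and what rate is needed for well-conditioned recovery.

## Appendix

We first collect two elementary facts and three key lemmas. Lemma 3 is the main step toward the sharp rate.

### A. Preliminaries

**Lemma 1.** *Let $\psi\ne0$ be a compactly supported distribution on $\mathbb R$, and let $F=\sum_{j=a}^bq_j(\xi)z^j$ with $q_aq_b\ne0$. Then $F\psi\neq0$, and the convex hull of its support is longer than that of $\psi$ by $(b-a)/Q$.*

*Proof.* Let $q\ne0$ be a polynomial. If $q(D)\psi$ vanishes on an open half-line, then $\psi$ is analytic there, and hence zero there by compact support. So $q(D)$ preserves both endpoints of the support. The endpoints for $F\psi$ therefore come from the terms $j=a$ and $j=b$. ∎

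**Lemma 2.** *If $x\ne0$, then $p_x(\cdot;t)\ne0$ for every $t$. Let $K\le Q$, and suppose that a nonzero pair $(\alpha,\beta)\in\mathbb C(\xi)^2$ satisfies*

$$\alpha\,p_x(\xi;j/Q)+\beta\,p_{x'}(\xi;j/Q)=0$$

*for $K$ consecutive integers $j$. Then $x,x'$ are linearly dependent.*

*Proof.* For the first claim, evaluate at $\xi=k$ with $x_k\ne0$. For the second, the Vandermonde matrix $(\omega^{kj})$ is invertible, so $\alpha x+\beta x'=0$. ∎

### B. Key Conditions

#### 1) Coprimality

**Lemma 3.** *Let $Q$ be prime, let $W$ be odd with $K\le W+1<Q$, and let $d(z)=(1-z^{W+1})/(1+z)$. If $x,x'$ are linearly independent, then $F_x$ and $F_{x'}$ have no common factor of positive degree in $z$.*

The proof turns a common factor into an impossibly good rational approximation of the exponential in characteristic $Q$. Reduction modulo $1-\omega$ is borrowed from the proofs of Chebotarëv's theorem in [12], [13]. The final step is the classical bound on Padé approximants to the exponential.

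*Proof.* Let $S$ be the union of the supports of $x,x'$, and let $\nu=|S|$. Dividing both symbols by $\prod_{k\notin S}(\xi-k)$, we may replace $P$ by $\prod_{k\in S}(\xi-k)$. Both symbols now have degree $W$ in $z$ and degree at most $\nu-1$ in $\xi$. Suppose

$$F_x=GU,\qquad F_{x'}=GV,\qquad g=\deg_zG\ge1,\qquad \ell=\deg_\xi G .$$

*Step 1: $\nu\ge2\ell+2$.* For $k\in S$,

$$F_x(z,k)=x_kP'(k)\,d(\omega^kz), \tag{6}$$

and likewise for $x'$. At least one of these two polynomials is nonzero. Hence $G(\cdot,k)$ divides $d(\omega^kz)$. It has degree exactly $g$, because the cofactors have degree at most $W-g$. Also $x_k'U(\cdot,k)=x_kV(\cdot,k)$.

Write $U_i,V_i$ for the coefficients of $z^i$. All minors $U_iV_j-U_jV_i$ vanish on $S$ and have degree at most $2(\nu-1-\ell)$. By Lemma 2, they are not all zero. Thus $\nu\le2(\nu-1-\ell)$, as claimed.

*Step 2: the product of the roots.* Let $b(\xi)$ be the coefficient of $z^g$ in $G$, and let $a(\xi)=(-1)^gG(0,\xi)$. Each root of $G(\cdot,k)$ is $\omega^{-k}$ times a $(W+1)$th root of unity. With $\zeta=\omega^{-g}$, this gives

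$$a(k)=c_k\zeta^kb(k),\qquad c_k^{W+1}=1\qquad(k\in S). \tag{7}$$

Here $\zeta\ne1$, since $1\le g\le W<Q$.

Extend the $Q$-adic absolute value to $\mathbb C$. For the rest of the proof, $|\cdot|$ denotes this absolute value and a bar denotes reduction to the residue field. That field has characteristic $Q$, so $\bar\omega=1$.

Scale $x$ and $G$ so that each has largest coefficient of absolute value one. Then

$$\bar F_x=\bar d(z)\sum_{k\in S}\bar x_k\prod_{j\in S\setminus\{k\}}(\xi-j).$$

This is nonzero, because the elements of $S$ are distinct modulo $Q$. By Gauss's lemma, $U$ has integral coefficients and $\bar F_x=\bar G\bar U$. Unique factorization gives $\bar G=G_1(z)G_2(\xi)$. Comparing degrees in $z$ gives $\deg G_1=g$. Hence $\bar b\ne0$, and $\bar a$ is a constant multiple of $\bar b$.

Let $m\le\ell$ be the number of $k\in S$ with $\bar b(k)=0$, and let $S_0$ consist of the other $\nu-m$ elements. By (7), $\bar c_k$ is constant on $S_0$. The $(W+1)$th roots of unity have distinct reductions, since $Q\nmid W+1$. So $c_k$ itself equals a constant $c$ on $S_0$.

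*Step 3: rescaling.* Put $\varpi=\zeta-1$, so that $0<|\varpi|<1$. Define

$$E(\eta)=\zeta^{-B}\sum_{j=0}^{Q-1}\frac1{j!}\prod_{i=0}^{j-1}\big(\eta+(B-i)\varpi\big).$$

Its coefficients are integral, and $\bar E=\sum_{j<Q}\eta^j/j!$. The binomial theorem gives $E(k\varpi)=\zeta^k$ for $-B\le k\le B$. Set

$$\tilde a(\eta)=\gamma\,a(\eta/\varpi)/c,\qquad\tilde b(\eta)=\gamma\,b(\eta/\varpi),$$

with $\gamma$ chosen so that the largest coefficient of the pair has absolute value one.

The integral polynomial $\tilde a-E\tilde b$ is divisible by the monic polynomial $\prod_{k\in S_0}(\eta-k\varpi)$. Its reduction is therefore divisible by $\eta^{\nu-m}$.

Next, $\bar b$ has degree $m'\ge m$, so $|b_{m'}|=1$. For $j<m$,

$$|\tilde b_j|\le|\gamma||\varpi|^{-j}<|\gamma||\varpi|^{-m'}=|\tilde b_{m'}|\le1 .$$

Thus $\eta^m$ divides the reduction of $\tilde b$. Since $\nu-m>m$, it also divides the reduction of $\tilde a$.

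Write the reductions of $\tilde a,\tilde b$ as $\eta^m\alpha,\eta^m\beta$, and put $f=\ell-m$. Then $\alpha,\beta$ have degree at most $f$ and are not both zero. Step 1 gives $\nu-2m\ge2f+2$, so

$$\alpha\equiv\bar E\beta\pmod{\eta^{2f+2}}. \tag{8}$$

As $\bar E(0)=1$, both $\alpha$ and $\beta$ are nonzero.

*Step 4: contradiction.* We have $\bar E'\equiv\bar E\pmod{\eta^{Q-1}}$ and $2f+1\le\nu-1\le Q-1$. Differentiating (8) and multiplying by $\beta$ gives

$$\alpha'\beta-\alpha\beta'\equiv\alpha\beta\pmod{\eta^{2f+1}}.$$

Both sides have degree at most $2f$, so they are equal. But the right side is nonzero and has larger degree than the left. ∎

#### 2) Reduction to the Grid

Let the waveforms have rate $Q$, with chips $r_n[j]$ and jumps $d_n[j]=r_n[j]-r_n[j-1]$. For a tuple $Z$ of $M\times K$ matrices with rows $Z_{n,m}$, define

$$\mathcal A(Z)[q]=\sum_{n=1}^N\sum_{m=0}^{M-1}d_n[q-m]\;s_{Z_{n,m}}\!\Big(\frac{q-m}Q\Big),\qquad q\in\mathbb Z_Q .$$

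Let $\Lambda=\operatorname{diag}(-B,\dots,B)$. The next proof cuts the channels into cells, as in [9].

**Lemma 4.** *If the waveforms are not identifying, there are planes $V_n\subset\mathbb C^K$ with the following property. For every $\xi$ with $P(\xi)\ne0$, some $Z\ne0$ satisfies $\mathcal A(Z)=0$ and has all rows of $Z_n$ in $(\xi-\Lambda)^{-1}V_n$.*

*Proof.* Take a nonzero tuple $\psi_{n1}\otimes v_{n1}+\psi_{n2}\otimes v_{n2}$ with output zero, where $v_{n1},v_{n2}$ are independent. Let $V_n$ be their span. Let $t_0$ be the leftmost point in the supports of the $\psi_{ni}$. For a small open interval $I$ around $t_0$, the arcs $I+m/Q$ with $M\le m<Q$ miss all these supports. Restricting (3) to the arcs $I+q/Q$ gives

$$\sum_{n,i}\sum_{m=0}^{M-1}d_n[q-m]\,p_{v_{ni}}\!\Big(D;\frac{q-m}Q\Big)\psi_{ni}\Big(\cdot+\frac mQ\Big)=0\quad\text{on }I .$$

This is a differential system with a $Q\times2NM$ polynomial matrix. Suppose it had a nonzero minor $\rho(\xi)$ of order $2NM$. Multiplying by the adjugate would give $\rho(D)\psi_{ni}=0$ on $I$. Each $\psi_{ni}$ would be analytic on $I$ and zero to the left of $t_0$, contradicting the choice of $t_0$.

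So the matrix has a kernel at every $\xi$. The claim follows from $p_v(\xi;t)=P(\xi)\,s_{(\xi-\Lambda)^{-1}v}(t)$. ∎

#### 3) Anti-concentration

We use two standard facts.

* **Bézout's inequality** [14]. If a polynomial of degree at most two does not vanish identically on an irreducible affine variety $V$, the components of its zero set in $V$ have dimension $\dim V-1$ and total degree at most $2\deg V$.
* **The Erdős–Littlewood–Offord inequality** [15]. A Rademacher sum with $j\geq1$ nonzero coefficients takes any given value with probability at most $\min\{1/2,j^{-1/2}\}$. Complex coefficients reduce to real ones by a generic projection.

**Lemma 5.** *Let $f_1,\dots,f_L$ be random polynomials of degree at most two on $\mathbb C^\Delta$, defined on a finite probability space. Let $Y\subset\mathbb C^\Delta$ be fixed. Suppose that $\Pr(f_t(w)=0\mid f_1,\dots,f_{t-1})\le\theta$ for all $w\in Y$ and all $t$. Then, for every $\lambda\ge1$,*

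$$\Pr(\text{the }f_t\text{ have a common zero in }Y)\le\lambda^\Delta(\theta+2/\lambda)^L .$$

*Proof.* We maintain a list of irreducible varieties, each meeting $Y$, that covers the common zeros in $Y$ so far. Start with $\mathbb C^\Delta$, and give each $V$ the weight $\lambda^{\dim V}\deg V\ge1$.

At step $t$, keep $V$ if $f_t$ vanishes on it. This has conditional probability at most $\theta$. Otherwise replace $V$ by the components of $V\cap\{f_t=0\}$ that meet $Y$. Their total weight is at most $2/\lambda$ times that of $V$. The expected total weight is thus multiplied by at most $\theta+2/\lambda$ per step, and Markov's inequality finishes the proof. ∎

### C. Proof of Theorem 1

There are two sources of ambiguity.

*Counting delays.* Let $\Sigma$ consist of $0$ and all switching instants. Suppose a finite set $\Phi_0\subset[0,\tau]$ satisfies

$$2N|\Phi_0|>|\Phi_0+\Sigma|. \tag{9}$$

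Fix independent $x,x'$. Put $h_n=\sum_{t\in\Phi_0}q_{nt}(D)\delta_t$ with unknown polynomials $q_{nt}$, and define $h_n'$ in the same way. By (2), the equation

$$P(D)\sum_n\big[(r_ns_x)\circledast h_n-(r_ns_{x'})\circledast h_n'\big]=0$$

amounts to one $\mathbb C[\xi]$-linear equation for each point of $\Phi_0+\Sigma$. By (9), it has a nonzero polynomial solution. The tuples $(P(D)h_n\otimes x)_n$ and $(P(D)h_n'\otimes x')_n$ are then different and have the same output.

At rate $Q$, the choice $\Phi_0=T_Q\cap[0,\tau]$ shows that $Q\ge2NM$ is necessary.

For arbitrary switching instants we use a Følner set, as in Tamari's argument for amenable group rings [16]. Suppose $2N\tau>1$. The group generated by $\Sigma$ is a product of some $\mathbb Z^a$ with a finite group. A large box times the finite factor is a set $\Phi$ with $|\Phi+\Sigma|<2N\tau|\Phi|$. By averaging, some translate of $\Phi$ has at least $\tau|\Phi|$ points in $(0,\tau)$. These points satisfy (9), which proves (a).

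*Moving a derivative.* Suppose that

$$\sum_n\big((Dr_n)s_{x_n}\big)\circledast h_n=0, \tag{10}$$

with some $h_n\otimes x_n\ne0$. By the product rule, $(Dh_n\otimes x_n)_n$ and $(h_n\otimes\Lambda x_n)_n$ have the same output. They are different, since $(D-k)h_n\ne0$ whenever $h_n\neq0$, by Lemma 1.

If $r_n$ has at most $2B$ switches, some nonzero $s_{x_n}$ vanishes at all of them. Then (10) holds with $h_n=\delta_0$ and the other channels zero. The number of switches is even, so (b) follows.

At rate $Q$, take channels with taps on $T_Q\cap[0,\tau]$. Then (10) imposes $Q$ homogeneous linear equations on the $N$-tuples of $M\times K$ matrices of rank at most one. These tuples form a closed algebraic cone of dimension $N(M+K-1)=N(M+2B)$. If $Q$ is smaller than this, there is a nonzero solution. Together with $Q\ge2NM$, this proves (c).

Apart from the excluded case in (c), all these channels are supported in $[0,\tau)$. Convolving them with one narrow smooth bump gives smooth counterexamples. ∎

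### D. Proof of Theorem 2

We have $K\le W$ and $W+1\le Q$. Since $W+1\ge4$ is even and $Q$ is prime, $W+1<Q$. In slot time, the jump polynomial is $\pm2$ times the one in Lemma 3.

Suppose two tuples give the same $y$. By (3), each user's contribution to $P(D)y$ is supported in $[0,W/Q+\tau]$ in slot time. These arcs are disjoint. So each user's two pairs satisfy $F_xh=F_{x'}h'$ on $\mathbb R$.

If $x,x'$ are dependent, write $h\otimes x-h'\otimes x'=\psi\otimes v$ with $v\ne0$. Then $F_v\psi=0$, so $\psi=0$ by Lemmas 1 and 2.

If they are independent, Lemma 3 makes the symbols coprime in $\mathbb C(\xi)[z]$. Clearing denominators gives $U,V\in\mathbb C[z,\xi]$ with

$$UF_x+VF_{x'}=\rho(\xi)\ne0 .$$

For $\psi=Vh+Uh'$ we obtain $F_{x'}\psi=\rho(D)h$. The right side is supported in $[0,\tau]$. If $\psi\ne0$, Lemmas 1 and 2 show that the support of the left side has diameter at least $W/Q\ge M/Q>\tau$. Hence $\psi=0$, so $h=0$ and then $h'=0$. In both cases the tensors agree.

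Finally, $\tau Q<M\le\tau Q+1$. So (4) forces $N\tau<1/2$ and $Q(1-N\tau)>2NB$. Conversely, $Q\ge N(M+W)$ holds once

$$Q(1-N\tau)\ge N(2B+2)\quad\text{and}\quad Q(1-2N\tau)\ge3N .$$

Ratios of consecutive primes tend to one, which gives (5). ∎

### E. Proof of Theorem 3

By (3), $Y_n^i=F^i_{x_n}h_n$. By Lemmas 1 and 2, $Y_n^0=0$ exactly when the user is silent. For an active user,

$$\mathcal L_nu=(F_u^1F_{x_n}^0-F_u^0F_{x_n}^1)h_n .$$

By Lemma 1, this vanishes exactly when

$$p_{x_n}(\xi;0)\,p_u(\xi;j/Q)=p_u(\xi;0)\,p_{x_n}(\xi;j/Q)\qquad(M\le j\le M+2B).$$

Lemma 2 gives $\ker\mathcal L_n=\mathbb Cx_n$. The solution in step 3 is unique by Lemma 1.

With noise, $\mathcal L_n$ changes by at most $C'\|e\|_2$ in operator norm, because its construction uses fixed cutoffs, shifts and fewer than $2K$ derivatives. Minimality of $\hat x_n$ then gives

$$\sigma_n\sin\angle(\hat x_n,x_n)\le\|\mathcal L_n\hat x_n\|\le2C'\|e\|_2 .\qquad ∎$$

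### F. Proof of Theorem 4

**Part (a).** Suppose the waveforms are not identifying, and take $V_n$ from Lemma 4. Let $S_n$ be the union of the supports of the vectors in $V_n$, and put $\kappa_n=|S_n|$.

*Passing to a pole.* Let $\xi$ tend to an integer $k\in[-B,B]$. The planes $(\xi-\Lambda)^{-1}V_n$ converge to planes supported on $S_n$. If $k\in S_n$, the limit contains the coordinate vector $\mathbf e_k$, as one sees from a basis $v,v'$ with $v_k=1$ and $v_k'=0$. A limit of unit null vectors gives $Z\ne0$ with $\mathcal A(Z)=0$ and

$$Z_n=a_nu_n^{\mathsf T}+b_nv_n^{\mathsf T}.$$

Here $u_n,v_n$ are supported on $S_n$, and $u_n=\mathbf e_k$ if $k\in S_n$.

User $n$ therefore needs $2M+2\kappa_n-\kappa_n\mathbf 1_{k\in S_n}$ parameters. The average of this number over $k$ is

$$2M+2\kappa_n-\kappa_n^2/K\le2M+K .$$

Choose $k$ so that the total is at most $N(2M+K)$. Discard the users with $Z_n=0$. If $J$ users remain, the number of parameters satisfies

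$$\Delta\le\min\{N(2M+K),\,2J(M+K)\}. \tag{11}$$

*Revealing the chips.* Let $m_n$ be the first nonzero row of $Z_n$, and set the earlier entries of $a_n,b_n$ to zero. For $M\le q<Q$, the expression $\mathcal A(Z)[q]$ has degree at most two in the parameters. It involves only chips $r_n[j]$ with $0\le j\le q-m_n$. The chip $r_n[q-m_n]$ appears in no earlier equation, and its coefficient is $s_{Z_{n,m_n}}((q-m_n)/Q)$.

Each of these $J$ trigonometric polynomials has fewer than $K$ zeros. So, outside a set of $2K$ values of $q$, at least $J/2$ of the new chips have nonzero coefficients.

Call a *pattern* the choice of $k$, the remaining users, their $S_n$ and $m_n$, and this exceptional set. For each pattern satisfying (11), apply Lemma 5 with $L\ge Q-M-2K$ and with $Y$ the set of parameter values having the stated nonvanishing property.

*Union bound.* Put $R=Q/(2M+K)\ge N_0$, and note that $N\le Q/5$. Write $o(Q)$ for terms whose ratio to $Q$ tends to zero uniformly as $N_0\to\infty$. Then $L=Q-o(Q)$, and the number of patterns with at most $J$ users is at most

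$$K\binom Q{2K}2^N2^{J(M+K)}\le2^{Q/5+J(M+K)+o(Q)} .$$

For $J\le R/200$, use $\theta=1/2$ and $\lambda=8$. These patterns contribute at most

$$2^{Q/5+Q/200+o(Q)}\,8^{Q/100}\,(3/4)^Q\le e^{-Q/9}.$$

For $J>R/200$, use $\theta=20/\sqrt{N_0}$ and $\lambda=1/\theta$. Since $\Delta\le Q/(1+\varepsilon)$, these patterns contribute at most

$$12^Q\,\theta^{\,\varepsilon Q/(1+\varepsilon)-o(Q)}\le e^{-Q}.$$

Both inequalities hold once $N_0$ is large enough in terms of $\varepsilon$.

**Part (b).** Constants may now depend on $N,B,\tau$. Fix $\tau'\in(\tau,1/(2N))$ and put $M'=\lfloor\tau'Q\rfloor$. Let $\mathbf u=(u_n,v_n)_n$ range over the compact set of tuples of orthonormal pairs in $\mathbb C^K$.

Let $A=A(\mathbf u,r)$ be the $Q\times2NM'$ matrix of $Q^{-1/2}\mathcal A$, with $M'$ rows per user, each row expressed in the basis $u_n,v_n$. It is linear in $r$ and is defined for all real $r\in\mathbb R^{NQ}$. For $0<\eta<1$, put

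$$f_\eta(\mathbf u,r)=Q^{-1}\log\det(A^*A+\eta^2I).$$

We have $\|A\|_F\le C\|r\|_2$. Changing $A$ to $A'$ changes $f_\eta$ by at most $\|A-A'\|_F/(\eta\sqrt Q)$. Thus $f_\eta$ is $C/(\eta\sqrt Q)$-Lipschitz in $r$. For sign arrays $r$, it is $C/\eta$-Lipschitz in $\mathbf u$.

If the signs are not identifying, Lemma 4 gives a null vector with $M$ rows per user, for some $\mathbf u$. Its shifts give $A$ nullity at least $M'-M\ge cQ$. Hence

$$f_\eta(\mathbf u,r)\le C+2c\log\eta .$$

It therefore suffices to find $C_1$, independent of $\mathbf u$ and $\eta$, such that for each fixed $\mathbf u,\eta$,

$$\Pr\big(f_\eta(\mathbf u,r)<-C_1\big)\to0. \tag{12}$$

Indeed, one then chooses $\eta$ small and takes a union bound over a finite net of tuples $\mathbf u$ that does not depend on $Q$.

*One good array.* Fix $2N$ short arcs at mutual distance greater than $\tau'$, two for each user. The trigonometric polynomial

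$$s_{u_n}(t)s_{v_n}(t')-s_{u_n}(t')s_{v_n}(t)$$

has bounded degree and $L^2$ norm $\sqrt2$. By equivalence of norms, for large $Q$ it has modulus at least $c$ at some grid points $a_n/Q,b_n/Q$ in that user's two arcs.

Let $r_n^\circ$ equal $\sqrt Q$ at $a_n,b_n$ and zero elsewhere. The rows $a_n+m$ and $b_n+m$, $0\le m<M'$, of $A(\mathbf u,r^\circ)$ form a block triangular matrix. Its $2\times2$ diagonal blocks have the determinants just bounded. Hence $\det A^*A\ge e^{-CQ}$ at $r^\circ$.

*Gaussian arrays.* Express $r$ in the real orthonormal Fourier basis. The coordinates of $r^\circ$ have modulus at most $3$. After a Fourier transform in $q$, each coordinate enters at most $2K$ rows of $A$. By Cauchy–Binet, $\det A^*A$ has degree at most $4K$ in each coordinate.

For a standard Gaussian $\gamma$ and any $w\in\mathbb C$, we have $\mathbb E\log|\gamma-w|\ge\log(3+|w|)-C$. Factoring a polynomial $p$ therefore gives

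$$\mathbb E\log|p(\gamma)|\ge\log|p(t)|-C\deg p\qquad(|t|\le3).$$

Apply this one coordinate at a time. For Gaussian $r$ it gives $\mathbb E\log\det A^*A\ge-CQ$, so $\mathbb Ef_\eta\ge-C$ uniformly in $\eta$ and $\mathbf u$. Gaussian concentration proves (12) for Gaussian arrays.

*Sign arrays.* We use Lindeberg's replacement method, as in [17]. Let $H$ be the Hermitian dilation of $A$. Up to an additive constant, $f_\eta=Q^{-1}\log|\det(H+i\eta I)|$. For the derivative $\partial$ in a single chip, $\|\partial H\|\le CQ^{-1/2}$. Thus, for $j=1,2,3$,

$$|\partial^jf_\eta|\le\frac{(j-1)!}{Q}\Big|\operatorname{tr}\big[\big((H+i\eta I)^{-1}\partial H\big)^j\big]\Big|\le C_\eta Q^{-j/2}.$$

Let $\varphi$ be a smooth function with three bounded derivatives. Signs and Gaussians have the same first two moments. By Taylor's formula, replacing the $NQ$ Gaussians by signs one at a time changes $\mathbb E\varphi(f_\eta)$ by $O_{\eta,\varphi}(Q^{-1/2})$. Taking $\varphi$ to be a smooth step proves (12) for signs, with $C_1$ increased by one. ∎
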